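# Fault Masking and Asymptotic Whitening in Online Robust Receding Horizon Fault Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online robust fault estimator of Wan, Keviczky, Verhaegen and Gustafsson recomputes its gain from the measured input/output (I/O) data in order to attenuate identification errors. These data contain the fault, so the estimate is a nonlinear function of the fault. This paper studies that function for a fixed, strictly feasible bias level. We show that the estimator implicitly re-identifies the plant from the faulty window. Over any sufficiently long fixed horizon, the estimate stays bounded as the fault grows without bound, provided that the fault response obeys a non-explosive recursion of low order and is present in the input at the start of the window. For stationary, ergodic, persistently exciting data we compute the long-horizon limit. Its mean response to a constant fault of size $a$ is $O(1/a)$. If the identified model then becomes exact while its order grows, the estimate converges to white noise, namely a constant matrix times the innovation of the measured output. For independent faults in a stable loop with a delayed controller, line spectra vanish from this limit. A scalar fault of amplitude $a$ occupying a fraction $\beta$ of the frequency band gives an estimate of size at most $a^{\beta+o(1)}$. For predictors of finite order, a projection step limits the masking, and a lower bound shows that some masking or false alarm is unavoidable.

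## 1 Introduction

Data-driven fault estimation reconstructs additive actuator and sensor faults using only fault-free records of the plant. A common route identifies the predictor Markov parameters and builds an approximate inverse of the fault subsystem from them [2]. The identification errors then multiply the online I/O data, and this product can exceed the fault when the plant operates at large amplitude.

Existing estimators fall into two groups. In the first, the filter is fixed before operation. This group contains [2], the nominal and offline robust designs of [1], the later designs [4,5], and the recent input reconstruction method for noise-free systems in [6]. Such estimators are linear in the online data, so a transfer function describes their response to a fault.

In the second group, the weight given to the identification errors depends on the online data. Following work on robust detection [3], Wan, Keviczky, Verhaegen and Gustafsson [1, Section 6] solve a mixed-norm problem at every sampling instant. They report smaller errors for large I/O data, with computation time as the cost. Their error analysis treats the resulting gain as given. However, the data that determine the gain also carry the fault. This raises a question that does not appear to have been considered: *what does the online estimator actually estimate?*

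We answer it for a fixed bias level that some finite impulse response (FIR) filter meets strictly.

- The estimator is exactly a prediction error of a model refitted to the faulty window (Theorem 1).
- Over a sufficiently long fixed horizon, faults of arbitrary size produce bounded estimates, if their response obeys a low-order non-explosive recursion and has reached the input (Theorem 2). This covers biases, drifts and oscillations under feedback.
- For stationary, ergodic, persistently exciting data, the long-horizon limit is explicit (Theorem 3). If the identified model subsequently becomes exact with growing order, the limit is a constant matrix times the output innovation (Theorem 4). It is therefore white, whatever the spectrum of the fault.

The mechanism has relatives in other fields, notably signal cancellation in adaptive arrays [8] and the non-monotonic power of tests for a mean shift [9]. The closest work on identification from faulty data is [7], which identifies the plant deliberately and notes that faults with a linear feedback component are absorbed into the model. Here the re-identification is unintended, and it also absorbs exogenous faults.

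Section 2 describes the estimator. Sections 3, 4 and 5 treat its exact structure, large faults, and long horizons. Section 6 gives a safeguard and a lower bound, and Section 7 solves an example in closed form.

## 2 Preliminaries and problem formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_W^2=x^TWx$. The delay operator is $q^{-1}$. For a filter $g(q)=\sum_i g_iq^{-i}$, put $\|g\|_1=\sum_i\|g_i\|_F$. A filter is *monic* if $g_0=I$. Transfer functions inside integrals are evaluated at $e^{\mathrm i\omega}$. Second moments and orthogonality of random variables are uncentered.

### 2.2 System and identified model

The plant is given in predictor form,
$$y(t)=H^u(q)u(t)+H^y(q)y(t)+H^f(q)f(t)+e(t).\tag{1}$$
The filters are stable and rational, $H_0^y=0$, and $e$ is white Gaussian noise. The dimensions of $u,y,f$ are $n_u,n_y,n_f$, and $z=(u,y)$. As in [1], the covariance of $e$ is taken as known, and we scale the outputs to make it $I$.

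For sensor faults $H^f=(I-H^y)G$, and for actuator faults $H^f=H^uG$, with a known matrix $G$. Both types may be present. The relative degree $\tau$ is known: $H_i^f=0$ for $i<\tau$, and $H_\tau^f$ has full column rank.

For a model order $p\ge\max(1,\tau)$, the regressor is
$$\varphi(t)=[\,z^T(t-p)\ \cdots\ z^T(t-1)\ \ u^T(t)\,]^T .$$
Let $Y_{\rm id}$ and $Z_{\rm id}$ hold $N$ fault-free outputs and regressors as columns. The identified Markov parameters are
$$\hat\Xi=Y_{\rm id}Z_{\rm id}^TS^{-1},\qquad S=Z_{\rm id}Z_{\rm id}^T\succ0 .$$
The estimates $\hat H_i^u,\hat H_i^f$ are read from $\hat\Xi$. Their error factors $M_i^u,M_i^f$ are read in the same way from $Z_{\rm id}^TS^{-1}$ [1, (12), (35)].

Estimates and error factors with $i>p$ are set to zero. So are $\hat H_i^f$ and $M_i^f$ for $i<\tau$, since these parameters are known to vanish. The identification data are held fixed, and expectations refer to the online data, except in Section 6.

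### 2.3 Problem formulation

Number the samples in the window $[k-L+1,k]$ by $1,\dots,L$. Let $Y$ and $Z$ hold its outputs and regressors, with samples before the window replaced by zero. Put
$$\mathbf y=\operatorname{vec}Y,\qquad X=Z^T\otimes I_{n_y},\qquad \mathbf S=S\otimes I_{n_y},\qquad \mathbf r=\mathbf y-X\operatorname{vec}\hat\Xi .$$
The online estimator of [1] is $\hat f(k-\tau)=\mathcal G\mathbf r$, where $\mathcal G$ solves
$$J_*=\min_{\mathcal G}\ \operatorname{tr}\big[\mathcal G(I+X\mathbf S^{-1}X^T)\mathcal G^T\big]\quad\text{s.t.}\quad \mathcal B(\mathcal G)\preceq\gamma^2I,\tag{2}$$
$$\mathcal B(\mathcal G)=\mathcal G\Pi_L\mathcal G^T-\mathcal Gh-h^T\mathcal G^T+I.\tag{3}$$
Here $\gamma$ is the bias level $\gamma_f$ of [1], and $h=[0\ \cdots\ 0\ H^T]^T$ with $H=\hat H_\tau^f$. Moreover,
$$\Pi_L=\hat\Upsilon\hat\Upsilon^T+P\otimes I .$$
The $t$-th block row of $\hat\Upsilon$ consists of a fixed number of Hankel blocks $\hat H^u_t,\hat H^u_{t+1},\dots$, followed by the blocks $\hat H^f_{t-j}$ for $1\le j\le L-\tau$. If $\mathbf M_t$ is the same row built from the error factors, then $P_{ts}=\operatorname{tr}(\mathbf M_t\mathbf M_s^T)$.

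Two properties follow directly from these definitions.

**(P1)** $\Pi_L\succeq hh^T$, because $h$ is the last block column of $\hat\Upsilon$.

**(P2)** The leading $p\times p$ blocks of $\Pi_L$ do not depend on $L$. Elsewhere $\Pi_L$ is block-Toeplitz, with bandwidth $p$ and symbol
$$\Pi(\omega)=\hat H^f(\hat H^f)^*+\|M^f\|_F^2\,I,\qquad M^f(q)=\textstyle\sum_iM_i^fq^{-i}.$$
In particular, $\bar\pi=\sup_L\|\Pi_L\|<\infty$.

By (P1),
$$\|\mathcal B(\mathcal G)\|^{1/2}=\big\|\mathcal G\,[\,h\ \ (\Pi_L-hh^T)^{1/2}\,]-[\,I\ \ 0\,]\big\|.\tag{4}$$
Thus $\|\mathcal B(\cdot)\|^{1/2}$ has Lipschitz constant $\bar\pi^{1/2}$, and every feasible gain satisfies $\|\mathcal Gh-I\|\le\gamma$.

We identify an FIR filter $g$ of length $\ell$ with the gain $[0\ \cdots\ 0\ g_{\ell-1}\ \cdots\ g_0]$.

**Assumption 1.** The level $\gamma<1$ is fixed. Some FIR filter $g$ of length $\ell$ satisfies $\mathcal B(g)\preceq\gamma_0^2I$ with $\gamma_0<\gamma$ at $L=\ell+p$, and hence for all $L\ge\ell+p$. Only such horizons are considered.

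Our goal is to describe how $\hat f$ depends on $f$. Algorithm 3 of [1] invokes (2) when the energy in the window is large, which is the case in all the limits below.

**Remark 1.** The sign of the output error factors in [1, (41)] is opposite to that in [1, (12)]. Read literally, it replaces $S$ in (2) by another positive definite matrix. Theorems 1–4 hold for every $S\succ0$ and cover both readings.

## 3 Online optimization as re-identification

**Theorem 1.** *Under Assumption 1, problem (2) has a Lagrange multiplier $\Lambda_L\succ0$, and its solution satisfies $\mathcal B(\mathcal G)=\gamma^2I$. For an eigenpair $(\lambda,v)$ of $\Lambda_L$, put $C=I+\lambda\Pi_L$. Then*
$$v^T\hat f(k-\tau)=\lambda\,v^Th^TC^{-1}\operatorname{vec}(Y-\Xi_\lambda Z),\tag{5}$$
$$\Xi_\lambda=\arg\min_\Xi\ \|(\Xi-\hat\Xi)S^{1/2}\|_F^2+\|\operatorname{vec}(Y-\Xi Z)\|_{C^{-1}}^2.\tag{6}$$

See Appendix A for the proof.

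Up to a constant, the first term in (6) is $\|Y_{\rm id}-\Xi Z_{\rm id}\|_F^2$. The estimator therefore appends the faulty window to the identification data and refits the model, using $C$ as the noise covariance of the window. Since $h$ is supported on the last block, a Cholesky factorization of $C$ shows that (5) uses only the last whitened prediction error of this fit.

## 4 Large faults over a fixed horizon

In a linear loop, a fault $a\bar f$ produces data $z=z^0+a\bar z$. Here $\bar z$ is the response to $\bar f$, and $z^0$ collects the effects of noise and reference. Let $\bar Y,\bar Z,\bar X$ be formed from $\bar z$.

**Theorem 2.** *Let Assumption 1 hold, and let $z^0$ be arbitrary. Suppose that $\bar u(1)\ne0$ and that $\chi(q^{-1})\bar z(t)=0$ for $n_\chi<t\le L$, where $\chi(\zeta)=\prod_{j=1}^{n_\chi}(1-\mu_j\zeta)$ is real, $|\mu_j|\le1$, and $1\le n_\chi\le p+1$.*

*(i) There is a constant $c$ such that $\|\hat f(k-\tau)\|^2\le c\,J_*(a)$ for all real $a$.*

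*(ii) The cost $J_*(a)$ is bounded in $a$ if and only if some feasible gain satisfies $\mathcal G\bar X=0$.*

*(iii) Such a gain exists whenever $L\ge\ell+p+n_\chi d$, where $d\ge2$ is any integer with*
$$\bar\pi\,\|g\|_1^2\big(e^{2n_\chi(1+\log d)/d}-1\big)\le(\gamma-\gamma_0)^2.\tag{7}$$
*For each of these horizons, $\ \sup_{a\in\mathbb R}\|\hat f(k-\tau)\|<\infty$.*

See Appendix B for the proof.

The recursion holds for windows after the onset of a bias, polynomial drift or sinusoid in a stable loop. One takes $n_\chi$ to be the order of the loop plus that of the fault generator. In the aircraft example of [1], this gives $n_\chi=4+3$, while $p=10$. Under the conditions of (iii), the relative estimation error tends to 100% as $a\to\infty$ whenever $\bar f(k-\tau)\ne0$.

Part (ii) ties this behavior to the purpose of the design. For every constant $\bar z$ with $\bar u\ne0$, the row space of $\bar Z$ is spanned by the unit steps starting at $1,\dots,p+1$. The condition $\mathcal G\bar X=0$ is therefore the same for the steady state of a set-point and that of a bias, provided both move the input. At any admissible horizon, if the cost stays bounded under large set-points, then the estimate stays bounded under large biases.

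**Remark 2.** The constraint in (2) does not prevent this. It measures bias relative to the Euclidean norm of the fault over the window. For a constant fault that norm is about $|a|\sqrt L$, so a total loss of the fault becomes admissible when $\gamma^2L$ is of order one.

## 5 Long-horizon behavior

### 5.1 Fixed identified model

**Assumption 2.** The process $z$ is strictly stationary, ergodic and square integrable, and $\mathbb E[\varphi\varphi^T]\succ0$.

Nonzero means and sinusoids with random phase are allowed.

Let $\Pi_\infty$ be the block-Toeplitz operator with symbol $\Pi(\omega)$ on square-summable sequences indexed by $t\le k$. Define $\mathcal B_\infty$ by (3) with $\Pi_\infty$ in place of $\Pi_L$. The *stationary design* minimizes $\|\mathcal G\|_F^2$ subject to $\mathcal B_\infty(\mathcal G)\preceq\gamma^2I$, and involves no online data. Its optimality conditions are
$$\mathcal G_\infty=\Lambda(h^T-\mathcal G_\infty\Pi_\infty),\qquad\mathcal B_\infty(\mathcal G_\infty)=\gamma^2I,\qquad\Lambda\succeq0.\tag{8}$$

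Write $\Lambda=\sum_i\lambda_iv_iv_i^T$ with orthonormal $v_i$. Canonical spectral factorization [10] gives $R_i\succ0$ and monic stable filters $F_i$, with stable causal inverses, such that
$$I+\lambda_i\Pi(\omega)=F_iR_iF_i^* .$$
Put $K_i=\lambda_iv_iv_i^TH^TR_i^{-1}$.

**Theorem 3.** *Under Assumptions 1 and 2, (8) has a unique solution, and $\Lambda\succ0$. Define*
$$\Xi_i=\arg\min_\Xi\ \mathbb E\big\|F_i^{-1}(q)[y-\Xi\varphi]\big\|_{R_i^{-1}}^2,\qquad \varepsilon_i=F_i^{-1}(q)[y-\Xi_i\varphi].\tag{9}$$
*For each $k$, almost surely as $L\to\infty$,*
$$\hat f(k-\tau)\ \longrightarrow\ \hat f_\infty(k-\tau)=\sum_iK_i\,\varepsilon_i(k).\tag{10}$$
*If the data are multiplied by $s$ and the estimate is divided by $s$, the convergence is uniform in $s\ge1$. Moreover,*
$$\mathbb E\|\hat f_\infty\|^2\le\operatorname{tr}\Lambda\cdot\min_\Xi\mathbb E\|y-\Xi\varphi\|^2.\tag{11}$$

See Appendices C and D for the proof. The convergence of the refitted parameters is in the spirit of prediction error theory [11]. The additional difficulty is that the weight in (6) depends on the data through $\Lambda_L$.

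By (11), the power of the estimate is limited by the *unpredictable* power of the output. This proves a form of the benefit observed in [1]. For a fault-free predictor of order $p$, the limiting mean square error is at most $n_y\operatorname{tr}\Lambda$, however large the reference. The same bound suppresses predictable faults, in open loop as well as in closed loop.

**Corollary 1.** *Let Assumption 1 hold and $z=z^0+a\bar z$, where $z^0$ has zero mean and satisfies Assumption 2, and $\bar z\ne0$ is constant. There are vectors $b_j$ and numbers $\kappa_j>0$, independent of $a$, such that*
$$\mathbb E\hat f_\infty=\sum_{j=1}^{n_fn_y}\frac{a\,b_j}{1+\kappa_ja^2}.\tag{12}$$

The mean estimate thus returns to zero as the fault grows. Appendix D contains the proof.

### 5.2 Accurate identified models

Better identification does not remove the effect. Let $\mathcal H_t$ be the closed linear span of the components of $y(s)$ for $s<t$ and of $u(s)$ for $s\le t$. The *innovation of the measured output* is
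$$\nu(t)=y(t)-\operatorname{proj}(y(t)\mid\mathcal H_t).$$
It is a white sequence, because the components of $\nu(s)$ lie in $\mathcal H_t$ for $s<t$.

**Theorem 4.** *Let $z$ satisfy Assumption 2 for every $p$. Fix $\gamma<1$ such that some FIR filter $g$ satisfies*
$$\frac1{2\pi}\int_{-\pi}^{\pi}(gH^f-e^{-\mathrm i\tau\omega}I)(gH^f-e^{-\mathrm i\tau\omega}I)^*\,d\omega\prec\gamma^2I.\tag{13}$$
*Consider a sequence of identified models with*
$$p\to\infty,\qquad\sup_\omega\big(\|\hat H^f-H^f\|+\|M^f\|_F\big)\to0.\tag{14}$$
*Then Assumption 1 eventually holds, and*
$$\mathbb E\big\|\hat f_\infty(k-\tau)-K\nu(k)\big\|^2\to0.\tag{15}$$
*The matrix $K$ depends only on $H^f$ and $\gamma$. It satisfies $\|KH_\tau^f-I\|\le\gamma$, and so has full row rank.*

See Appendix E for the proof.

Condition (13) holds for every $\gamma>0$ when $H^f$ has no transmission zeros on or outside the unit circle, since a stable left inverse can then be truncated. Condition (14) expresses consistency of high-order ARX identification, as studied in [12]. The order of the limits is $L\to\infty$ first, followed by (14).

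The limit can be expressed through the fault spectrum. Let $\Phi_f$ be the density of the absolutely continuous part of the spectral measure of $f$, normalized so that unit white noise has density $I$.

**Corollary 2.** *In Theorem 4, let $e$, $f$ and the reference $\eta$ be stationary, square integrable and mutually independent. Suppose that $z$ is generated by a stable, causal, linear time-invariant loop driven by $\eta$ and $w=H^f(q)f+e$, in which $u(t)$ does not depend on $w(t)$. Then*
$$\log\det\mathbb E[\nu\nu^T]=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\big(I+H^f\Phi_f(H^f)^*\big)\,d\omega.\tag{16}$$

*(i) If $\Phi_f=0$, as for constant and periodic faults, the limit in (15) is $Ke(k)$. It equals the limit in fault-free operation.*

*(ii) Let $n_f=1$ and $f=a\bar f$, where $\Phi_{\bar f}>0$ on a fraction $\beta$ of $[-\pi,\pi]$. As $a\to\infty$,*
$$\big(\mathbb E|K\nu|^2\big)^{1/2}\le a^{\beta+o(1)},$$
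*with equality when $n_y=1$.*

This is also proved in Appendix E. In the single-output case, the growth exponent of the limiting estimate is exactly the relative bandwidth of the fault.

## 6 A safeguarded online estimator

The refit (6) can move the model much farther than the identification uncertainty allows. A simple remedy limits the resulting correction, in the manner of the limited translation rules of [14].

In this section the true predictor has order at most $p$, with parameter matrix $\Xi^\circ$.

**Algorithm 1** (Safeguarded online fault estimation)

1. From the identification data, choose an FIR gain $g$ of length at most $L-p$, and thresholds $\rho_e,\rho_\Xi>0$.
2. At time $k$, compute $\hat f$ from (2), the center $g\mathbf r$, and the radius $\rho=\rho_e+\rho_\Xi\|gX\mathbf S^{-1/2}\|$.
3. Return the projection $\hat f_{\rm s}$ of $\hat f$ onto the ball with this center and radius.

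**Proposition 1.** *If $\|g(q)e(k)\|\le\rho_e$ and $\|(\hat\Xi-\Xi^\circ)S^{1/2}\|_F\le\rho_\Xi$, then for every fault signal,*
$$\|\hat f_{\rm s}-f(k-\tau)\|\le\min\big\{\|\hat f-f(k-\tau)\|,\ 2\rho\big\}+\big\|[g(q)H^f(q)-q^{-\tau}I]f(k)\big\|.\tag{17}$$

The hypothesis is a confidence event that involves neither the fault nor the online reference. On it, the safeguard retains the accuracy of (2), up to the last term.

To read off the rate, fix $p$ and the thresholds, and let $A$ bound $\|z(t)\|$ in the window. Suppose that $\|S^{-1}\|=O(1/N)$, $\|g\|_1=O(1)$ and $\|g\hat H^f-q^{-\tau}I\|_1=O(N^{-1/2})$. Since $\|gX\|\le\|g\|_1\sqrt{p+1}\,A$ and $\|\hat H^f-H^f\|_1=O(N^{-1/2})$, the bound (17) is
$$O\Big(1+\frac{A+\sup_t\|f(t)\|}{\sqrt N}\Big).$$

No estimator can remove the term proportional to the input amplitude for all faults.

**Proposition 2.** *Let the identification and online experiments be independent, start from rest, and use fixed controllers with at least one step of delay. Fix $U\in\mathbb R^{n_f\times n_u}$ and $c>0$ such that $\mathbb E\|H^f(q)Uu(t)\|^2\le2c$ during the $N$ identification samples of plant (1). For $0<\alpha<1/4$, put*
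$$\epsilon=\sqrt{\log(1/(4\alpha))/(cN)} .$$
*Consider two scenarios:*

*(a) plant (1), with the online fault $f=\epsilon Uu$;*

*(b) the plant with $H^u$ replaced by $H^u+\epsilon H^fU$, without a fault.*

*In at least one of them, any estimator based on both data records has error at least $\frac\epsilon2\|Uu(k-\tau)\|$ with probability at least $\alpha$.*

Both propositions are proved in Appendix F. Faults whose size relative to the input is of order $N^{-1/2}$ can therefore be confused with model error by every method. The masking in Theorem 2 is of a different kind, since it affects faults of every sufficiently large size.

## 7 Illustrative example

Take $n_u=n_y=1$ and the sensor fault model $y=f+e$. Let $p=1$, $\hat\Xi=0$ and $S=NI$, so that the identified parameters are exact. We use $N=1000$ and $L=30$ as in [1], and $\gamma^2=0.1$. Then $\Pi_L=1.001\,I$.

Consider a noise-free window with $u\equiv0$ and $y\equiv a>0$. With $\mathbf s=[0\ 1\ \cdots\ 1]^T/29$, formula (A.1) below gives
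$$\mathcal G^T=x_1(h-\mathbf s)+x_2\mathbf s,\qquad x_1=\frac\lambda{1+1.001\lambda},\qquad x_2=\frac\lambda{1+1.001\lambda+0.029a^2},$$
and $\hat f=ax_2$.

Put $\psi(x)=(1-x)^2+0.001x^2$. The active constraint reads $28\psi(x_1)+\psi(x_2)=2.9$. Since $\psi(x_2)\le1$, we have $\psi(x_1)>0.0678$. The value $\psi(x_1)$ decreases with $\lambda$ and is below $0.0667$ at $\lambda=2.9$. Hence $\lambda<2.9$, and
$$0<\hat f<\frac{2.9\,a}{3.9+0.029\,a^2}<4.4\qquad\text{for every }a>0.$$

For a fault of 100 noise standard deviations, the three designs give the following estimates.

| Estimator | Estimate of $a=100$ |
|---|---|
| Offline design [1, (50)], same $\gamma$ | $68.5$ |
| Online design (2) | less than $1$ |
| Algorithm 1, with $g=1$ and $\rho_e=\rho_\Xi=3$ | $87.5$ |

This is compatible with the simulations in [1]. The faults there have unit amplitude, and the bias of the nominal design is reported to be larger. In that situation, removing the bias improves the estimate even if part of the fault is removed with it.

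## 8 Conclusions

The online mixed-norm estimator obtains its robustness by refitting the plant model to the window in which it looks for a fault. For a fixed, strictly feasible bias level, this refit absorbs large recursive faults over sufficiently long horizons, under the conditions of Theorem 2. For stationary data, the limit of a long horizon followed by an accurate high-order model returns only the output innovation. A projection limits the loss to the scale of the identification uncertainty. We have not treated bias levels that shrink with the horizon, or rates of convergence in Theorem 4.

## Appendix A. Proof of Theorem 1

Problem (2) is convex and strictly feasible, and its cost $J$ is strictly convex and coercive. Its unique solution therefore minimizes $J(\mathcal G)+\operatorname{tr}[\Lambda_L(\mathcal B(\mathcal G)-\gamma^2I)]$ for some $\Lambda_L\succeq0$, with complementary slackness. Stationarity reads
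$$\mathcal G(I+X\mathbf S^{-1}X^T)=\Lambda_L(h^T-\mathcal G\Pi_L).$$
Since $\|\mathcal Gh-I\|<1$, the gain has full row rank. Hence $\Lambda_L\succ0$, and so $\mathcal B(\mathcal G)=\gamma^2I$.

Multiplying by $v^T$ and applying the matrix inversion lemma gives
$$\begin{aligned}v^T\mathcal G&=\lambda v^Th^T(C+X\mathbf S^{-1}X^T)^{-1}\\&=\lambda v^Th^TC^{-1}\big[I-X(\mathbf S+X^TC^{-1}X)^{-1}X^TC^{-1}\big].\end{aligned}\tag{A.1}$$
The normal equations of (6) are
$$(\mathbf S+X^TC^{-1}X)\operatorname{vec}(\Xi_\lambda-\hat\Xi)=X^TC^{-1}\mathbf r.\tag{A.2}$$
Applying (A.1) to $\mathbf r$ and using (A.2) yields (5). ∎

## Appendix B. Proof of Theorem 2

*(i)* Choose a component $\bar u_j$ with $\bar u_j(1)\ne0$. Represent a signal $x$ in the window by $\sum_tx(t)\zeta^{t-1}$ modulo $\zeta^L$. By the recursion, $b=\chi\bar u_j$ and $n=\chi\bar y$ are polynomials of degree at most $n_\chi-1\le p$, and $b(0)\neq0$. They satisfy $b\bar y=n\bar u_j$ modulo $\zeta^L$.

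After division by $b(0)$, this is an ARX relation of order at most $p$ with zero initial conditions. Thus $\bar Y=\Xi'\bar Z$ for some $\Xi'$. Consequently,
$$\hat f(k-\tau)=\mathcal G\,[\,I\ \ X\mathbf S^{-1/2}\,]\begin{bmatrix}\operatorname{vec}(Y^0-\Xi'Z^0)\\ \operatorname{vec}\big((\Xi'-\hat\Xi)S^{1/2}\big)\end{bmatrix}.$$
The matrix in front has squared Frobenius norm $J_*(a)$, and the vector does not depend on $a$.

*(ii)* A feasible gain with $\mathcal G\bar X=0$ has a cost independent of $a$. Conversely, suppose that $J_*(a)$ is bounded. Then the optimal gains $\mathcal G_a$ and the products $\mathcal G_a(X^0+a\bar X)$ are bounded. Any limit point of $\mathcal G_a$ as $a\to\infty$ is feasible and annihilates $\bar X$.

*(iii)* We multiply $g$ by a narrow notch filter. Small-norm filters for recursive signals are also central in [15]. Put $r=1-(\log d)/d$ and
$$\theta(\zeta)=\chi(\zeta)\prod_{j=1}^{n_\chi}\sum_{i=0}^{d-1}(r\mu_j\zeta)^i=\prod_{j=1}^{n_\chi}\frac{1-\mu_j\zeta}{1-r\mu_j\zeta}\big(1-(r\mu_j\zeta)^d\big).$$
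This is a real polynomial with $\theta(0)=1$.

For $|x|=1$,
$$|1-rx|^2=(1-r)^2+r|1-x|^2\ge\tfrac14(1+r)^2|1-x|^2 .$$
By the maximum principle, $|(1-x)/(1-rx)|\le2/(1+r)$ on the closed unit disc. On $|\zeta|=1$, each factor of $\theta$ is therefore bounded by
$$\frac2{1+r}(1+r^d)\le\Big(1+\frac{\log d}d\Big)\Big(1+\frac1d\Big)\le e^{(1+\log d)/d}.$$
Parseval's identity gives
$$\|\theta-1\|_2^2=\|\theta\|_2^2-1\le e^{2n_\chi(1+\log d)/d}-1 .$$

Let $g'=g\,\theta(q^{-1})$. Then $\|g'-g\|_F\le\|g\|_1\|\theta-1\|_2$, so $g'$ is feasible by (4) and (7).

Finally, $g'=\tilde g\,\chi(q^{-1})$ with $\deg\tilde g\le\ell-1+n_\chi(d-1)$. We have $\chi(q^{-1})\bar\varphi(t)=0$ for $t\ge p+n_\chi+1$, and $L-\deg\tilde g\ge p+n_\chi+1$. Hence $g'\bar X=0$. The last assertion follows from (i) and (ii). ∎

## Appendix C. Lemmas for Theorem 3

From now on, windows end at the fixed time $k$ and are extended by zero into the past. By (P2), $\Pi_L\to\Pi_\infty$ strongly.

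For $\lambda\ge0$, let $C(\omega)=I+\lambda\Pi(\omega)=FRF^*$ and $C_\infty=I+\lambda\Pi_\infty$. On sequences indexed by $t\le k$, the filter $F$ acts as an invertible lower triangular operator $\mathcal F$ with identity diagonal blocks, and $C_\infty=\mathcal F(I\otimes R)\mathcal F^T$. It follows that the last diagonal block of $C_\infty^{-1}$ is $R^{-1}$, and that
$$h^TC_\infty^{-1}x=H^TR^{-1}(F^{-1}x)(k).\tag{C.1}$$

For jointly stationary processes, define
$$\langle x,x'\rangle_C=\mathbb E\big[(F^{-1}x)^TR^{-1}(F^{-1}x')\big].$$
This is the integral of $C(\omega)^{-1}$ against their cross-spectral measure. If $I\preceq C(\omega)\preceq bI$, then
$$b^{-1}\mathbb E\|x\|^2\le\langle x,x\rangle_C\le\mathbb E\|x\|^2.\tag{C.2}$$

**Lemma 1.** *System (8) has at most one solution. For that solution, $\Lambda\succ0$, and $\mathcal G_\infty$ minimizes $\|\mathcal G\|_F^2+\operatorname{tr}[\Lambda(\mathcal B_\infty(\mathcal G)-\gamma^2I)]$.*

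*Proof.* The first equation in (8) is the stationarity condition of this strictly convex function. Together with the second, it shows that $\mathcal G_\infty$ is the unique solution of the stationary design. By (4), which also holds for $\Pi_\infty$, the gain $\mathcal G_\infty$ has full row rank. So $\Lambda$ is nonsingular, and it is determined by
$$\Lambda^{-1}=(h^T-\mathcal G_\infty\Pi_\infty)\mathcal G_\infty^T(\mathcal G_\infty\mathcal G_\infty^T)^{-1}.\qquad∎$$

**Lemma 2.** *Let Assumption 2 hold. Let each of $x,x'$ be $y$ or a column of $\varphi^T\otimes I$. Let $\mathbf x,\mathbf x'$ be the corresponding vector $\mathbf y$ or column of $X$. Almost surely, for every nonnegative sequence $\lambda_L\to\lambda$, the matrices $C_L=I+\lambda_L\Pi_L$ satisfy:*

*(a) $L^{-1}\mathbf x^TC_L^{-1}\mathbf x'\to\langle x,x'\rangle_C$;*

*(b) $h^TC_L^{-1}\mathbf x\to H^TR^{-1}(F^{-1}x)(k)$;*

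*(c) $h^TC_L^{-1}\to h^TC_\infty^{-1}$ in $\ell_2$.*

*Proof.* By the ergodic theorem, almost surely all sample correlations of $z$ converge, and $\max_{0\le j<L}\|z(k-j)\|^2=o(L)$. Fix such a realization. Choose $b>1$ with $C_L\preceq bI$ for all $L$, and expand
$$C_L^{-1}=b^{-1}\sum_{j\ge0}T_L^j,\qquad T_L=I-C_L/b,\qquad\|T_L\|\le1-1/b.$$
For fixed $j$, the matrix $T_L^j$ has bandwidth $jp$. It agrees with the Toeplitz matrix of symbol $[I-(I+\lambda_L\Pi(\omega))/b]^j$, except in a bounded number of blocks near the two ends.

These blocks and the zero padding contribute $o(L)$ to $\mathbf x^TT_L^j\mathbf x'$. So $L^{-1}\mathbf x^TT_L^j\mathbf x'$ converges to the corresponding stationary correlation. The series has a uniform geometric tail because $L^{-1}\|\mathbf x\|\|\mathbf x'\|$ is bounded. Summing over $j$ proves (a).

The row $h^TT_L^j$ is supported on the last $jp+1$ samples, has norm at most $\|H\|(1-1/b)^j$, and converges to $h^T(I-C_\infty/b)^j$. On those samples $\mathbf x$ has norm $O(\sqrt{j+1})$, uniformly in $L$. Dominated convergence and (C.1) give (b) and (c). ∎

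## Appendix D. Proofs of Theorem 3 and Corollary 1

Multiplying the data by $s$ and dividing the estimate by $s$ amounts to replacing $S$ by $S/s^2$ in the cost of (2). To obtain uniformity, we allow an arbitrary sequence $S_L=S/s_L^2$ with $s_L\ge1$. Fix a realization as in Lemma 2.

*Step 1: the multipliers are bounded.* Let $g$ be the filter in Assumption 1, and put
$$g_L=g\,[I-X(X^TX)^{-1}X^T].$$
The product $gX$ does not depend on $L$, and $X^TX/L$ has a positive definite limit. Hence $\|g_L-g\|_F=O(L^{-1/2})$.

Fix $\gamma_1\in(\gamma_0,\gamma)$. By (4), $\mathcal B(g_L)\preceq\gamma_1^2I$ for large $L$. Since $g_LX=0$, we also have $J(g_L)\le\|g\|_F^2$. Evaluating the Lagrangian at $g_L$ gives
$$0\le J_*\le\|g\|_F^2-(\gamma^2-\gamma_1^2)\operatorname{tr}\Lambda_L.$$
Thus every subsequence has a further subsequence along which the orthonormal eigenpairs of $\Lambda_L$ converge. Call the limits $(\lambda_i,v_i)$, and put $\Lambda=\sum_i\lambda_iv_iv_i^T$.

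*Step 2: the limit solves (8).* By Lemma 2(a) and (C.2), $L^{-1}(\mathbf S_L+X^TC_L^{-1}X)$ has a positive definite limit. By Lemma 2(b), $h^TC_L^{-1}X$ is bounded. Also $\|X^TC_L^{-1}\|=O(\sqrt L)$. The subtracted term in (A.1) is therefore $O(L^{-1/2})$.

By Lemma 2(c), the optimal gains converge in $\ell_2$ to the gain given by
$$v_i^T\mathcal G_\infty=\lambda_iv_i^Th^T(I+\lambda_i\Pi_\infty)^{-1}.\tag{D.1}$$
This is the first equation of (8). The second follows by passing to the limit in $\mathcal B(\mathcal G)=\gamma^2I$. By Lemma 1, $\Lambda$ is positive definite and independent of the subsequence.

*Step 3: the estimates converge.* Divide (A.2) by $L$ and use $S_L/L\to0$. By Lemma 2(a), the limit is the nonsingular system of normal equations for (9). So the refitted parameters converge to $\Xi_i$.

Equation (5) and Lemma 2(b) now give (10) along the subsequence. The limit depends on $\Lambda$ only through its eigenvalues and spectral projectors. Hence the whole sequence converges.

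*Step 4: the power bound.* Since $C_\infty\succeq I+\lambda_ihh^T$,
$$\lambda_iH^TR_i^{-1}H=\lambda_ih^TC_\infty^{-1}h\preceq I .$$
The Cauchy–Schwarz inequality gives $\|\hat f_\infty\|^2\le\sum_i\lambda_i\|\varepsilon_i\|_{R_i^{-1}}^2$. Taking expectations and using (9) and (C.2) proves (11). ∎

*Proof of Corollary 1.* The process $z$ satisfies Assumption 2 for every $a$. Fix $i$, let $\Xi^0$ be the minimizer in (9) for $a=0$, and put $\delta=\operatorname{vec}(\Xi-\Xi^0)$. Because $z^0$ has zero mean, the criterion equals
$$\text{const}+\delta^TQ\delta+a^2\|m-D\delta\|^2,$$
where $Q\succ0$ does not depend on $a$, and
$$m=R_i^{-1/2}F_i(1)^{-1}(\bar y-\Xi^0\bar\varphi),\qquad D=R_i^{-1/2}F_i(1)^{-1}(\bar\varphi^T\otimes I).$$
At the minimum,
$$\mathbb E\varepsilon_i=aR_i^{1/2}(m-D\delta)=aR_i^{1/2}(I+a^2DQ^{-1}D^T)^{-1}m.$$
Since $\bar\varphi\ne0$, the matrix $DQ^{-1}D^T$ is positive definite. Diagonalizing it and summing over $i$ gives (12). ∎

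## Appendix E. Proofs of Theorem 4 and Corollary 2

Index the identified models by $n$. By (14), the symbols $\Pi_n(\omega)$ converge uniformly to $H^f(H^f)^*$, so their Toeplitz operators converge in norm. Also $\hat H^f_\tau\to H^f_\tau$. Hence $\mathcal B_\infty(g)$ converges to the left side of (13), and Assumption 1 eventually holds with a common $\gamma_0<\gamma$.

Evaluating the Lagrangian of Lemma 1 at $g$ gives $\operatorname{tr}\Lambda_n\le\|g\|_F^2/(\gamma^2-\gamma_0^2)$. Pass to a subsequence along which the eigenpairs of $\Lambda_n$ converge. By (D.1), the gains converge to a solution of (8) for the symbol $H^f(H^f)^*$. That solution is unique by the proof of Lemma 1.

Let $K$ be the last block of the limiting gain. It depends only on $H^f$ and $\gamma$, and (4) gives $\|KH_\tau^f-I\|\le\gamma$. By (C.1) and (D.1), each $K_{i,n}$ converges, and $\sum_iK_{i,n}\to K$. It remains to prove that each $\varepsilon_{i,n}(k)$ converges to $\nu(k)$ in mean square.

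Drop the index $i$. The symbols $C_n=F_nR_nF_n^*$ converge uniformly to the rational symbol $I+\lambda H^f(H^f)^*=FRF^*$. Moreover $R_n^{-1}\to R^{-1}$, since these are the last diagonal blocks of the inverse Toeplitz operators. Write $|x|_n=\langle x,x\rangle_{C_n}^{1/2}$.

The filter $F_n^{-1}$ is causal and monic. The components of $\varepsilon_n(k)-\nu(k)$ therefore lie in $\mathcal H_k$ and are orthogonal to $\nu(k)$. Hence
$$|y-\Xi_n\varphi|_n^2=\mathbb E\|\nu\|_{R_n^{-1}}^2+\mathbb E\|\varepsilon_n-\nu\|_{R_n^{-1}}^2.\tag{E.1}$$

The filter $F$ is also causal and monic, so the components of $y(k)-(F\nu)(k)$ lie in $\mathcal H_k$. Fix $\delta>0$. For all large $p$ there is a matrix $\Xi'$ with
$$\mathbb E\|y-\Xi'\varphi-F\nu\|^2\le\delta^2 .$$
By optimality of $\Xi_n$, the triangle inequality and (C.2),
$$|y-\Xi_n\varphi|_n\le|F\nu|_n+\delta.$$
Uniform convergence of $C_n^{-1}$ gives $|F\nu|_n^2\to\mathbb E\|\nu\|_{R^{-1}}^2$. Since $\delta$ is arbitrary, the last term of (E.1) tends to zero.

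Every subsequence thus has a further subsequence along which (15) holds, with the same $K$. This proves (15). ∎

*Proof of Corollary 2.* Let $\nu_w$ be the innovation of $w$ with respect to its own past. It is stationary and white, so its mean is zero. It is independent of $\eta$, and hence orthogonal to $\eta$.

The loop assumption places $\mathcal H_t$ inside the closed span of $\eta$ and of $w(s)$ for $s<t$. So $\nu_w(t)\perp\mathcal H_t$. By (1), the components of $y(t)-w(t)$, and of $w(s)$ for $s<t$, lie in $\mathcal H_t$. The same is then true of $y(t)-\nu_w(t)$. Therefore $\nu=\nu_w$.

The Szegő–Wiener–Masani formula [13] states that the log-determinant of the innovation covariance of a stationary vector process equals $\frac1{2\pi}\int\log\det\Phi\,d\omega$, where $\Phi$ is the density of the absolutely continuous part of its spectral measure. Applied to $w$, it gives (16).

Since $\nu(t)-e(t)$ is orthogonal to $e(t)$,
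$$\Sigma:=\mathbb E[\nu\nu^T]=I+\mathbb E[(\nu-e)(\nu-e)^T]\succeq I.$$
If $\Phi_f=0$, then $\det\Sigma=1$, which forces $\nu=e$. This proves (i).

For (ii), put $\sigma(\omega)=\Phi_{\bar f}\|H^f\|^2$. This function is integrable. It is positive on a fraction $\beta$ of the band, because $H^f$ has finitely many zeros. Dominated convergence gives
$$\frac{\log\det\Sigma}{\log a^2}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\log(1+a^2\sigma)}{\log a^2}\,d\omega\ \longrightarrow\ \beta.$$
Since $\Sigma\succeq I$, we have $\|\Sigma\|\le\det\Sigma$, with equality when $n_y=1$. The matrix $K$ is nonzero and does not depend on $a$, so (ii) follows. ∎

## Appendix F. Proofs of Propositions 1 and 2

*Proposition 1.* The gain $g$ ignores the first $p$ samples of the window. By (1),
$$g\mathbf r=f^\circ+g(q)e(k)+gX\operatorname{vec}(\Xi^\circ-\hat\Xi),\qquad f^\circ=g(q)H^f(q)f(k).$$
Under the hypothesis, the ball contains $f^\circ$.

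Let $\mathcal P$ be the projection onto the ball, and write $f=f(k-\tau)$. Then $\|\mathcal Pf-f\|\le\|f^\circ-f\|$. The projection is nonexpansive and its range has diameter $2\rho$, so
$$\|\mathcal P\hat f-\mathcal Pf\|\le\min\{\|\hat f-f\|,2\rho\}.$$
Adding the two bounds proves (17). ∎

*Proposition 2.* The online data obey the same equations in both scenarios, so they have the same law. In the identification record, the conditional laws of $y(t)$ given the past and $u(t)$ are Gaussian with covariance $I$. Their means differ by $\epsilon H^f(q)Uu(t)$. By the chain rule, the Kullback–Leibler divergence between the laws of all the data satisfies
$$\mathrm{KL}(P_{\rm a}\|P_{\rm b})\le c\,\epsilon^2N=\log(1/(4\alpha)).$$

For an estimator $\tilde f$, let $\Omega=\{\|\tilde f\|\ge\frac\epsilon2\|Uu(k-\tau)\|\}$. The stated error occurs on $\Omega$ in scenario (b), and on its complement in scenario (a). The Bretagnolle–Huber inequality [16, Chapter 2] gives
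$$P_{\rm a}(\Omega^c)+P_{\rm b}(\Omega)\ge\tfrac12e^{-\mathrm{KL}(P_{\rm a}\|P_{\rm b})}\ge2\alpha.$$
One of the two probabilities is therefore at least $\alpha$. ∎
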